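\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=red, citecolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Matching Opposites: An Outcome Test of Discrimination\\ That Cancels
Inframarginality Under Additive Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Outcome tests infer discrimination from the success rates of decisions, but
these rates reflect each group's risk distribution as well as its decision
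threshold. Gaebler and Goel showed that, under a monotone likelihood ratio
assumption, the outcome test is right whenever it agrees with the benchmark
test. We give a test that needs neither this ordering nor agreement. It uses one
recorded score. We assume that risk is an unknown increasing function, common to
both groups, of the score plus private information that is independent of the
score within each group. The test pairs high-scoring members of one group with
low-scoring members of the other, and compares outcomes in pairs where both were
accepted. If such pairs occur and nobody is accepted at the lowest score, the
outcome gap has exactly the sign of the threshold gap, however private
information is otherwise distributed. If some are accepted at the lowest score,
the error has an observable bound. At smooth models in which acceptances begin
at the bottom of the score range, a weighted version detects gaps of order
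\(n^{-1/2}\) with the highest local asymptotic power of any uniformly valid
test. The thresholds themselves cannot, in general, be estimated at any
polynomial rate. Finally, for unbounded scores and a rich set of private types,
we prove a converse: a matching design can cancel inframarginality only if risk
is additive on some scale, and only by matching opposites on that scale.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A bank discriminates, in the sense of \citet{becker}, if it demands a higher
chance of repayment from one group of applicants than from another. An auditor
cannot see this standard. She sees how often each group receives loans, which is
the basis of the benchmark test, and how often those loans are repaid, which is
the basis of the outcome test. Either comparison can mislead. Lending rates
depend on information that the bank has and the auditor lacks. Repayment rates
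average over all borrowers, while only the marginal ones reveal the standard.
The second difficulty is known as inframarginality
\citep{ayres, simoiu}.

\citet{gg} found that the two tests are much stronger together. If the groups'
risk distributions have the monotone likelihood ratio property (MLRP), then a
group that both borrows less often and repays more often must face a higher
threshold. They also noted the limits of this \emph{robust outcome test}. It can
err when the bank is better informed about one group than the other. It gives no
verdict when its two components disagree, however large the sample. And it does
not measure how much the thresholds differ.

We show that one recorded score can overcome all three limits, provided that it
enters risk additively. The score must be used in an unusual way. Suppose that
credit scores are uniform on \([0,1]\) in both groups, and that the bank lends to
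everyone who is at least 50\% likely to repay. The bank's private information
determines a personal cutoff \(c\), and an applicant with score \(z\) repays with
probability \(0.5 + 0.4(z-c)\). In group 0, everyone has \(c = 0.5\). In group 1,
one third have \(c = 0.1\) and the rest have \(c = 1.1\).

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
 & Group 0 & Group 1 \\
\hline
Lending rate & 50\% & 30\% \\
Repayment rate & 60\% & 68\% \\
Repayment rate in accepted pairs with scores \(z\) and \(z\) & 60\% & 76\% \\
Repayment rate in accepted pairs with scores \(1-z\) and \(z\) & 58\% & 58\% \\
\hline
\end{tabular}
\caption{\emph{Four comparisons for a bank that uses a single threshold. A pair
is accepted if both of its members receive loans.}}
\label{tab:example}
\end{table}

As Table~\ref{tab:example} shows, the benchmark test, the outcome test, and the
robust outcome test all wrongly report discrimination against group 1. Comparing
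borrowers with equal scores doubles the spurious gap. Comparing borrowers with
\emph{opposite} scores removes it. We call this last comparison the \emph{mirror
test}.

Earlier responses to inframarginality rely on an equilibrium model
\citep{kpt}, on comparisons across decision makers
\citep{anwar, arnold, marx}, on parametric risk distributions
\citep{simoiu, pierson, yuan}, or on records rich enough to reconstruct risk
\citep{jung}. Unequal dispersion of unobservables also troubles audit studies
\citep{heckman}, where \citet{neumark} addresses it with a covariate and a probit
model. Our setting is closest to work on selection without instruments. In
particular, \citet{dm} use a continuous covariate to recover the cost term of a
Roy model, which plays the role of our threshold, when outcomes are additively
separable; see also \citet{hh}. We allow an unknown nonlinear link, which is
natural for binary outcomes and makes the thresholds far harder to estimate. Our
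score is a special regressor in the sense of \citet{lewbel}. The cancellation we
use is related to the pairwise symmetry argument of \citet{honore}, and to the
cross-multiplication that removes an unknown convolution factor in blind channel
identification \citep{xu} and in regression discontinuity with measurement error
\citep{pei}. \citet{eckles} balance a latent variable by weighting when the
noise distribution is known. To our knowledge, the mirror test and the results
below are new.

Proposition~\ref{prop:simple} shows that the last row of
Table~\ref{tab:example} is general. Under additivity, if the lowest score is never
accepted and some pairs are, the mirror test returns the correct sign of the
threshold gap, whatever the link and the two distributions of private
information. Under shape restrictions on the link, it also bounds the size of
the gap. Theorem~\ref{thm:converse} shows, for unbounded scores and rich private
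information, that matching can do this only in the additive model and only with
mirror pairs. Theorem~\ref{thm:general} gives error bounds without the condition
on the lowest score, and covers the quasi-rational decision makers of
\citet{gg}. Our main statistical result, Theorem~\ref{thm:power}, constructs a
single weighted mirror test that is asymptotically most powerful at every
additive model satisfying smoothness and support conditions. It detects gaps of
order \(n^{-1/2}\), even at models where no method can estimate a threshold at a
polynomial rate (Proposition~\ref{prop:slow}).

\section{Statistical Guarantees}
\label{sec:simple}

\subsection{Formal Setup}

Each individual has a group \(G \in \{0,1\}\) and an outcome \(Y \in \{0,1\}\).
The decision maker has information \(X\), which includes \(G\) and a score \(Z\),
and computes the risk \(R = \Pr(Y = 1 \mid X)\). The individual is accepted,
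\(D = 1\), exactly when \(R \geq t_G\). Discrimination means \(t_0 \neq t_1\).
The higher threshold marks the disfavored group in lending, and the lower one
does so in police searches.

The analyst sees only \((G, Z, D, DY)\). She restricts attention to an interval
of scores, rescaled to \([0,1]\), on which \(Z\) has full support in both groups.
The score distributions may differ between groups. We replace the MLRP with the
following assumption.

\begin{defn}[Additivity]
\label{def:additive}
Risk is \emph{additive} if \(R = \Lambda(Z + W)\), where \(\Lambda : \R \to
(0,1)\) is continuous and strictly increasing, and \(W\) is independent of \(Z\)
given \(G\).
\end{defn}

The link \(\Lambda\) is unknown. So is the distribution of the private
information \(W\), which may differ between groups in location, spread, and
shape. We take the thresholds to lie in the range of the link, and write \(t_g =
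\Lambda(\tau_g)\).

Let \(W_0\) and \(W_1\) be independent draws of \(W\) from the two groups. The
\emph{cutoff} \(C_g = \tau_g - W_g\) is the lowest score at which an individual
would be accepted. The analyst can learn the curves
\begin{equation}
\label{eq:curves}
\begin{aligned}
p_g(z) &= \E[D \mid Z = z, G = g] = \Pr(C_g \leq z), \\
a_g(z) &= \E[DY \mid Z = z, G = g]
  = \E[\Lambda(\tau_g + z - C_g) \one(C_g \leq z)].
\end{aligned}
\end{equation}
Both are non-decreasing.

To form a \emph{mirror pair}, draw \(Z^*\) uniformly from \([0,1]\). Then
independently draw a member of group 1 with score \(Z^*\) and a member of group
0 with score \(1 - Z^*\). Both are accepted with probability
\[
\Pi = \int_0^1 p_1(z) \, p_0(1-z) \, dz.
\]
Among accepted pairs, the two groups' success rates are
\[
H_1 = \frac{1}{\Pi} \int_0^1 a_1(z) \, p_0(1-z) \, dz, \qquad
H_0 = \frac{1}{\Pi} \int_0^1 p_1(z) \, a_0(1-z) \, dz.
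\]
Thus each group's outcomes are weighted by the other group's decision rates,
read backwards.

\begin{prop}
\label{prop:simple}
Suppose that risk is additive, that \(p_0(0) = p_1(0) = 0\), and that \(\Pi >
0\). Then there is a random variable \(V\) in \([0,1]\), the same for both groups,
such that
\begin{equation}
\label{eq:common}
H_g = \E[\Lambda(\tau_g + V)], \qquad g \in \{0,1\}.
\end{equation}
Consequently, \(H_1 - H_0\) is positive, zero, or negative according as \(t_1 -
t_0\) is.
\end{prop}

The condition \(p_g(0) = 0\) says that no private information is favorable
enough to make up for the lowest score. We remove it in
Section~\ref{sec:general}. Decision rates need not approach one at any score.

\subsection{Proof of Proposition~\ref{prop:simple}}

Call the amount by which a score exceeds the individual's cutoff the
\emph{margin}. An accepted member of group \(g\) with margin \(v\) has risk
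\(\Lambda(\tau_g + v)\). The ordinary outcome test fails because margins are
distributed differently in the two groups. Mirror pairing makes their
distributions equal.

\begin{proof}
Condition on the cutoffs \(C_0\) and \(C_1\) of the pair, which are independent of
\(Z^*\). The pair is accepted exactly when
\[
C_1 \leq Z^* \leq 1 - C_0.
\]
Both cutoffs are positive almost surely, so this interval lies inside \([0,1]\).
Given acceptance, \(Z^*\) is therefore uniform on it. The two margins, \(Z^* -
C_1\) and \(1 - C_0 - Z^*\), are the distances from \(Z^*\) to its endpoints, so
each is uniform on \([0, 1 - C_0 - C_1]\).

Averaging over the cutoffs of accepted pairs shows that the margins have a
common distribution. This gives Eq.~\eqref{eq:common}. The last claim follows
because \(\Lambda\) is strictly increasing.
\end{proof}

Eq.~\eqref{eq:common} also relates the size of the outcome gap to the size of the
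double standard.

\begin{cor}
\label{cor:size}
Under the conditions of Proposition~\ref{prop:simple}, label the groups so that
\(H_1 \geq H_0\).
\begin{enumerate}
\item If the difference quotients of \(\Lambda\) on \([\tau_0, \tau_1 + 1]\) lie
between \(l\) and \(\kappa l\) for some \(l > 0\), then
\[
(H_1 - H_0)/\kappa \leq t_1 - t_0 \leq \kappa (H_1 - H_0).
\]
\item If \(\Lambda\) is log-concave, as the logistic and probit links are, then
\(t_1 / t_0 \geq H_1 / H_0\).
\end{enumerate}
\end{cor}

\begin{proof}
In the first case, both gaps lie between \(l(\tau_1 - \tau_0)\) and \(\kappa
l(\tau_1 - \tau_0)\). In the second, \(\Lambda(\tau_1 + v) \leq (t_1/t_0)
\Lambda(\tau_0 + v)\) for all \(v \geq 0\), and we take expectations.
\end{proof}

\section{Assessing Additivity}
\label{sec:additivity}

Additivity is the latent index structure of a logit or probit model, with the
link and the error distributions left free. It allows the score to be biased
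against a group by any fixed amount, since the bias becomes part of \(W\). It
also covers private information of the form \(\gamma Z + W\), with \(\gamma > -1\)
common to the groups, after rescaling \(\Lambda\) and \(W\). Other covariates can
be handled by pairing within strata, each with its own link. The assumption can
be refuted: under the conditions of Proposition~\ref{prop:simple}, the mirror
test must give the same sign on every window \([0, M]\), \(M \leq 1\), that has
accepted pairs.

One might hope that a cleverer pairing would work without additivity. To examine
this free of boundary effects, let scores range over \(\R\). Let risk be a
general function \(r(z, w)\) of the score and of a private type \(w\), which may
be multidimensional.

A \emph{matching design} is a Borel measure \(\pi\) on pairs of scores. We require
it to be finite on each quadrant \([x, \infty) \times [y, \infty)\), and positive
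on each strip \(\R \times (x, y)\) with \(x < y\), so that no range of scores is
ignored. Designs include matching on equal scores and separate reweighting of
the two groups. The associated outcome gap is
\[
\int \big[ a_1(z) p_0(z') - p_1(z) a_0(z') \big] \, d\pi(z, z').
\]

Call \(\pi\) \emph{balanced} if this gap is zero in the following simple cases
without discrimination. Each group consists of a single type, and the two types
are arbitrary. Each individual is assigned by a fair coin to one of two decision
makers, each of whom applies one threshold in \((0,1)\) to both groups.

\begin{thm}
\label{thm:converse}
Suppose that \(r(\cdot, w)\) is an increasing bijection from \(\R\) to \((0,1)\)
for every \(w\), and that \(r(0, \cdot)\) takes every value in \((0,1)\). A
balanced design exists if and only if
\[
r(z, w) = \Lambda(\phi(z) + b(w))
\]
for a real function \(b\) and increasing bijections \(\phi : \R \to \R\) and
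\(\Lambda : \R \to (0,1)\). In that case, a design is balanced if and only if it
equals \(\int \pi_M \, \rho(dM)\) for some measure \(\rho\), where under
\(\pi_M\) the value \(\phi(z)\) has Lebesgue measure and \(\phi(z') = M -
\phi(z)\).
\end{thm}

The proof is in Appendix~\ref{app:converse}. Within this class of risk
functions, additivity on some scale is exactly what is needed for matching to
remove inframarginality. The only remaining freedom is how to weight mirror
pairs with different totals \(M\). We use that freedom in
Section~\ref{sec:power}.

\section{General Outcomes and Quasi-Rational Decision Makers}
\label{sec:general}

We return to scores in \([0,1]\), and now allow outcomes \(Y \in [0,1]\) and noisy
decisions. With \(\Lambda\) and \(W\) as in Definition~\ref{def:additive}, assume
that
\begin{equation}
\label{eq:general}
\E[Y \mid G, Z, W, D] = \Lambda(Z + W), \qquad
\Pr(D = 1 \mid G, Z, W) = d_G(Z + W),
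\end{equation}
where each \(d_g : \R \to [0,1]\) is non-decreasing. The \(d_g\) are the
risk-decision curves of \citet{gg}, written on the scale of the index. The
observable curves become \(p_g(z) = \E[d_g(z + W_g)]\) and \(a_g(z) =
\E[(\Lambda d_g)(z + W_g)]\). We work with the unnormalized gap
\[
T = \int_0^1 \big[ a_1(z) p_0(1-z) - p_1(z) a_0(1-z) \big] \, dz,
\]
which equals \(\Pi \cdot (H_1 - H_0)\) when \(\Pi > 0\).

\begin{defn}[Selectivity]
The curve \(d_0\) is \emph{at least as selective} as \(d_1\), written \(d_0
\succeq d_1\), if \(d_0(s) d_1(s') \geq d_0(s') d_1(s)\) for all \(s > s'\).
\end{defn}

For threshold rules, this means \(t_0 \geq t_1\). It holds whenever \(d_0 =
d_1\). It also holds when \(d_0\) and \(d_1\) are distribution functions and the
first distribution dominates in the likelihood ratio order
\citep[Theorem~1.C.1]{shaked}. So the assumption that \citet{gg} place on
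risk-decision curves orders them by selectivity.

\begin{thm}
\label{thm:general}
Assume Eq.~\eqref{eq:general}, with arbitrary distributions of \(W_0\) and
\(W_1\).
\begin{enumerate}
\item If \(d_0 \succeq d_1\), then \(T \leq p_1(0)\). If \(d_1 \succeq d_0\), then
\(T \geq -p_0(0)\).
\item For threshold rules with \(t_0 \geq t_1\), the first bound improves to
\[
T \leq p_1(0) \int_0^1 [p_0(z) - a_0(z)] \, dz.
\]
\item If \(p_0(0) = p_1(0) = 0\), then, writing \(\bar s = 1 + W_0 + W_1 - s\),
\[
T = \frac12 \, \E \int_\R
\big[ d_1(s) d_0(\bar s) - d_1(\bar s) d_0(s) \big]
\big[ \Lambda(s) - \Lambda(\bar s) \big] \, ds.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:general}. Under the assumption of \citet{gg} on
risk-decision curves, a finding that \(T > p_1(0)\) rules out one of the two
possible orderings. It therefore implies \(d_1 \leq d_0\) and \(d_1 \neq d_0\).
Their other assumption, the MLRP for risk distributions, is not needed. The
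bounds are observable, and apply to unbounded private information.

The conclusion degrades gradually if independence fails. Suppose that at every
score the distribution of \(W\) in group \(g\) is within Kolmogorov distance
\(\epsilon\) of a fixed distribution \(F_g\). Each of the four curves is the mean
of a monotone \([0,1]\)-valued function of \(W\), so it is within \(\epsilon\) of
its value under \(F_g\). Hence \(d_0 \succeq d_1\) implies \(T \leq p_1(0) +
5\epsilon\).

\section{Sampling Error and Optimal Power}
\label{sec:power}

To run the test, divide \([0,1]\) into \(K\) equal bins. Let \(n_{g,k}\) count the
members of group \(g\) in bin \(k\), and let \(\hat p_{g,k}\) and \(\hat a_{g,k}\)
be their averages of \(D\) and \(DY\). Set
\[
\hat T = \frac1K \sum_{k=1}^K
\big( \hat a_{1,k} \, \hat p_{0,K+1-k} - \hat p_{1,k} \, \hat a_{0,K+1-k} \big),
\qquad
\epsilon_\alpha = \frac4K +
\sqrt{\frac{\log(1/\alpha)}{2K^2} \sum_{g,k} \frac{1}{n_{g,k}}}.
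\]

\begin{prop}
\label{prop:finite}
Suppose that individuals are independent and satisfy Eq.~\eqref{eq:general}.
Conditional on groups and scores, if every \(n_{g,k} \geq 1\), then each of the
events \(\hat T - T > \epsilon_\alpha\) and \(\hat T - T < -\epsilon_\alpha\) has
probability at most \(\alpha\).
\end{prop}

The proof is in Appendix~\ref{app:finite}. Rejecting \(d_0 \succeq d_1\) when
\(\hat T > p_1(0) + \epsilon_\alpha\) thus has level \(\alpha\) at every sample
size. If \(p_1(0)\) is unknown, one can substitute a binomial upper confidence
bound from the lowest-scoring members of group 1, and add its error probability
to \(\alpha\). With \(K \asymp \sqrt n\) and comparable bin counts,
\(\epsilon_\alpha = O(n^{-1/2})\).

We next ask whether any method, based on matching or not, can do better.
Consider binary outcomes, threshold rules, and \(n\) i.i.d.\ observations. Let
\((G, Z)\) have a fixed unknown density \(q_g(z)\) that is positive and continuous
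on \([0,1]\). The null hypothesis \(\mathcal P_0\) consists of all additive models
with \(t_0 = t_1\) and \(p_0(0) = p_1(0) = 0\).

Call \(P \in \mathcal P_0\) \emph{regular} if \(\Lambda\) is twice continuously
differentiable with \(\Lambda' > 0\), and each cutoff \(C_g\) has a density
\(f_g\) that is Lipschitz on \(\R\) and positive on \((0,1]\). In particular,
acceptances in both groups begin at the bottom of the window.

Let \(P_\delta\) be the model obtained from \(P\) by adding \(\delta\) to both
\(\tau_1\) and \(W_1\). Group 1 then faces a higher threshold, but all decision
rates are unchanged. This is only a choice of coordinates: every additive
threshold model with \(p_0(0) = p_1(0) = 0\) equals \(P_\delta\) for some \(P \in
\mathcal P_0\) and some real \(\delta\).

\begin{thm}
\label{thm:power}
Let \(0 < \alpha < 1/2\), let \(\Phi\) be the standard normal distribution
function, and put \(z_\alpha = \Phi^{-1}(1 - \alpha)\). The weighted mirror test
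of Appendix~\ref{app:power}, which uses only the data and \(\alpha\), has the
following properties.
\begin{enumerate}
\item It is uniformly valid:
\(\limsup_n \sup_{P \in \mathcal P_0} \Pr_P(\text{reject}) \leq \alpha\).
\item For every regular \(P\), there is an \(I = I(P) \in (0, \infty)\) such that,
for all \(h > 0\), its power against \(P_{h/\sqrt n}\) converges to \(\Phi(hI -
z_\alpha)\).
\item For every regular \(P\) and \(h > 0\), every sequence of tests satisfying
(1) has power at most \(\Phi(hI - z_\alpha) + o(1)\) against \(P_{h/\sqrt n}\).
\end{enumerate}
\end{thm}

The test combines mirror gaps over the windows \([0, M]\), with weights learned
from a small part of the sample. The main step in the proof is to show that
these combinations approximate \emph{every} first-order statistic that is
insensitive to the link and to the distributions of private information.

The usual remedy for inframarginality is to estimate each group's marginal
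outcome and subtract. The next result shows that the separate estimates cannot
be nearly as accurate as the comparison.

\begin{prop}
\label{prop:slow}
Let \(P\) be regular, with common threshold \(t\), and let \(f_0\) and \(f_1\) be
infinitely differentiable on \(\R\). For every \(\gamma > 0\), there are \(c > 0\)
and regular models \(Q_n\) with common threshold \(t + c n^{-\gamma}\) such that
the total variation distance between \(n\) observations from \(P\) and from
\(Q_n\) tends to zero. The \(Q_n\) have the same distributions of \(W\) as \(P\),
and the slopes of their links are within a factor of two of \(\Lambda'\).
\end{prop}

The proof is in Appendix~\ref{app:slow}. No estimator of the threshold converges
at a polynomial rate uniformly over such models. Yet a difference of order
\(n^{-1/2}\) between the thresholds can be detected.

\section{Discussion}
\label{sec:discussion}

The robust outcome test uses decision rates to determine when success rates can
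be trusted. The mirror test uses them to correct the success rates. Under
additivity and the support conditions of Proposition~\ref{prop:simple}, the
correction is exact, so the population test has no inconclusive region and
tolerates differences in how much is known about each group.

These gains have costs. First, the test needs an individual-level score, while
the robust outcome test needs only four aggregate rates. Neither of additivity
and the MLRP implies the other. Second, the score must be measured on the scale
on which it is additive, with the same link in both groups. Some restriction
across groups is needed for a polynomial detection rate (see
Appendix~\ref{app:slow}), but the wrong scale can bias the test. Third, low scores
must be rejected because of their risk. An administrative minimum score violates
the model. More generally, as in other outcome tests, we assume that decisions
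respond to the measured outcome, an assumption examined by \citet{canay}. Fourth,
with noisy decisions the test detects differences in selectivity, and misses a
policy that rejects members of one group purely at random. Finally, our results
are theoretical. We have not assessed additivity or finite-sample power on real
data. Lending and admissions, where finely graded scores are routinely recorded,
are natural places to do so.

\appendix

\section{Mathematical Appendix}

\subsection{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

\paragraph{Sufficiency.}
Suppose \(r\) has the additive form. Each \(\pi_M\) is a design, since its
supporting line meets each quadrant in a bounded segment. Let the types be \(w\)
and \(w'\), let \(d\) be the common acceptance probability as a function of the
index, and put \(\bar s = M + b(w) + b(w') - s\). The outcome gap is
\[
\int_\R d(s) \, d(\bar s) \, [\Lambda(s) - \Lambda(\bar s)] \, ds.
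\]
The integrand has bounded support and changes sign under \(s \mapsto \bar s\), so
the gap is zero. By Fubini's theorem, any design that mixes the \(\pi_M\) is also
balanced.

\paragraph{Balance implies symmetry.}
Let \(\pi\) be balanced, and write \(r_w = r(\cdot, w)\). Fix \(w, w'\), and let
\(\nu\) be the image of \(\pi\) under \((z, z') \mapsto (r_w(z), r_{w'}(z'))\).
For \(s, t \in (0,1)\), set
\[
\mu(s, t) = \int_{[s,1) \times [t,1)} (x - y) \, d\nu(x, y).
\]
Balance with thresholds \(s\) and \(t\) says that \(\mu(s,s) + \mu(s,t) + \mu(t,s)
+ \mu(t,t) = 0\). Taking \(s = t\) gives \(\mu(s,s) = 0\), and so \(\mu(s,t) +
\mu(t,s) = 0\).

Let \(\nu^\top\) be \(\nu\) with its coordinates exchanged. We have shown that
\((x - y) \, d(\nu - \nu^\top)\) vanishes on all upper quadrants. It therefore
vanishes identically. The measures \(\nu\) and \(\nu^\top\) also agree on the
diagonal, so \(\nu = \nu^\top\).

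Taking \(w = w'\) shows that \(\pi\) is symmetric. For general \(w, w'\), it follows
that \((r_w, r_{w'})\) and \((r_{w'}, r_w)\), acting coordinatewise, carry \(\pi\)
to the same measure. Hence
\begin{equation}
\label{eq:invariant}
\pi \text{ is invariant under } (r_w^{-1} r_{w'}, \; r_{w'}^{-1} r_w),
\end{equation}
where products denote composition.

\paragraph{Symmetry implies commutativity.}
Fix a type \(w_*\), and put \(S_w = r_{w_*}^{-1} r_w\). For \(S = S_w\) and \(U =
S_{w'}\), Eq.~\eqref{eq:invariant} shows that \(\pi\) is invariant under
\[
(S, S^{-1}), \qquad (U, U^{-1}), \qquad (S^{-1} U, \; U^{-1} S).
\]
The first two give invariance under \((S^{-1} U, \; S U^{-1})\). Combining this
with the third gives invariance under \((\mathrm{id}, J)\), where \(J = S^{-1} U S
U^{-1}\).

Thus \([x, \infty) \times [y, \infty)\) and \([x, \infty) \times [J(y), \infty)\)
have the same finite mass for all \(x\) and \(y\). If \(J(y) \neq y\), letting \(x
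\to -\infty\) produces a strip of mass zero, which is not allowed. So \(J\) is
the identity, and the maps \(S_w\) commute.

\paragraph{Commutativity implies additivity.}
The \(S_w\) generate an abelian group of increasing homeomorphisms of \(\R\). It
acts transitively, because \(S_w(0)\) takes every real value. An element fixing
one point then fixes all points, so the action is free.

H\"older's theorem states that a group of increasing homeomorphisms acting
freely on \(\R\), ordered by the image of \(0\), has a strictly order-preserving
homomorphism \(\theta\) into \((\R, +)\); see \citet[Chapter~2]{navas}. Define
\(\phi(S(0)) = \theta(S)\) for each \(S\) in the group. This is a strictly
increasing function on \(\R\). Its image is an uncountable subgroup, hence dense,
so \(\phi\) is continuous and onto. Moreover, \(\phi(S(z)) = \phi(z) +
\theta(S)\). The additive form follows with \(\Lambda = r_{w_*} \phi^{-1}\) and
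\(b(w) = \theta(S_w)\).

Finally, in any additive representation \(b\) takes every real value. In the
coordinates \(x = \phi(z)\) and \(M = \phi(z) + \phi(z')\),
Eq.~\eqref{eq:invariant} therefore says that \(\pi\) is invariant under all
translations of \(x\). A locally finite measure with this property is the product
of Lebesgue measure in \(x\) and a measure \(\rho\) in \(M\). \qed

\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

Given \(W_0\) and \(W_1\), let
\[
k(s) = d_1(s) \, d_0(\bar s) \, [\Lambda(s) - \Lambda(\bar s)].
\]
Substituting \(s = z + W_1\) gives \(T = \E \int_{W_1}^{W_1 + 1} k(s) \, ds\).
Also,
\begin{equation}
\label{eq:sym}
k(s) + k(\bar s) =
[d_1(s) d_0(\bar s) - d_1(\bar s) d_0(s)] \, [\Lambda(s) - \Lambda(\bar s)].
\end{equation}

Suppose \(d_0 \succeq d_1\), so that Eq.~\eqref{eq:sym} is non-positive. The
reflection \(s \mapsto \bar s\) exchanges \([W_1, W_1 + 1]\) and \([W_0, W_0 +
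1]\). It preserves their intersection, so the integral of \(k\) over the
intersection is at most zero.

Every other point \(s\) of \([W_1, W_1 + 1]\) is of one of two kinds. If \(s <
W_0\), then \(s < \bar s\) and \(k(s) \leq 0\). If \(s > W_0 + 1\), then \(\bar s <
W_1 \leq s\), and
\begin{equation}
\label{eq:edge}
k(s) \leq d_1(s) d_0(\bar s) \leq d_1(\bar s) d_0(s) \leq d_1(W_1).
\end{equation}
Hence \(T \leq \E[d_1(W_1)] = p_1(0)\). Exchanging the groups reverses the sign
of \(T\), which completes the proof of (1).

For threshold rules, Eq.~\eqref{eq:edge} shows that points of the second kind
contribute nothing unless \(d_1(W_1) = 1\). At such points, therefore, \(k(s)
\leq d_1(W_1) \, d_0(\bar s) \, [1 - \Lambda(\bar s)]\). Integrating this
non-negative bound over all of \([W_1, W_1 + 1]\), and using the independence of
\(W_0\) and \(W_1\), gives (2).

If \(p_0(0) = p_1(0) = 0\), then \(d_0(W_0) = d_1(W_1) = 0\) almost surely. By
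monotonicity, \(k\) vanishes outside \([W_1, W_1 + 1]\). We may then integrate
over \(\R\), and Eq.~\eqref{eq:sym} gives (3). \qed

\subsection{Proof of Proposition~\ref{prop:finite}}
\label{app:finite}

Condition on groups and scores, and view \(\hat a_g\) and \(\hat p_g\) as step
functions. On each bin, the mean of \(\hat a_g\) lies between the values of the
monotone function \(a_g\) at the endpoints. The increments sum to at most one, so
\begin{equation}
\label{eq:bias}
\| \E \hat a_g - a_g \|_1 \leq 1/K, \qquad \text{and likewise} \quad
\| \E \hat p_g - p_g \|_1 \leq 1/K.
\end{equation}
The two groups' samples are independent, so \(|\E \hat T - T| \leq 4/K\).

A member of group 1 in bin \(k\) enters \(\hat T\) through the term \(D(Y \hat p -
\hat a)/(K n_{1,k})\), where \(\hat p\) and \(\hat a\) belong to the opposite bin
of group 0. The numerator lies in \([-\hat a, \hat p - \hat a]\), an interval of
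length at most one. The same reasoning applies to group 0. By the bounded
differences inequality \citep{mcdiarmid}, each one-sided deviation of \(\hat T\)
from its mean by \(x\) has probability at most
\(\exp(-2 K^2 x^2 / \sum_{g,k} n_{g,k}^{-1})\). \qed

\subsection{Proof of Theorem~\ref{thm:power}}
\label{app:power}

We define the test, establish its validity, show that mirror statistics span
all the usable information, and then compute power. The last step follows the
standard theory of efficient tests \citep{choi, vdv}.

\subsubsection*{The weighted mirror test}

For functions on \([0,1]\), extended by zero, let \(\ip{u}{v} = \int_0^1 uv\). For
\(x \in [0,1]\), let
\[
(u * v)(x) = \int_0^x u(y) v(x-y) \, dy, \qquad
(u \star v)(x) = \int_0^{1-x} u(y) v(x+y) \, dy.
\]
Then \(\ip{u \star v}{w} = \ip{v}{u * w}\) and \(u \star (v \star w) = (u * v)
\star w\). In particular, operators of the form \(u \star (\cdot)\) commute.

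Let \(\Psi = \{\psi \in C^1[0,1] : \psi(1) = 0, \ |\psi'| \leq 1\}\), and define
\[
T_\psi = \ip{\psi}{a_1 * p_0 - p_1 * a_0}.
\]
The second argument, evaluated at \(M\), is \(M\) times the mirror gap \(T\) for
the window \([0, M]\). By Theorem~\ref{thm:general}, \(T_\psi = 0\) on \(\mathcal
P_0\).

Write \(O = (G, Z, D, DY)\). We use functions of the form
\begin{equation}
\label{eq:xi}
\xi(O) = \frac{A_G(Z) \, [DY - a_G(Z)] + B_G(Z) \, [D - p_G(Z)]}{q_G(Z)},
\end{equation}
with norm \(\|\xi\|^2 = \E \xi^2\). Let \(\xi_\psi\) be the one with
\[
A_1 = p_0 \star \psi, \quad B_1 = -a_0 \star \psi, \quad
A_0 = -p_1 \star \psi, \quad B_0 = a_1 \star \psi.
\]
For \(\psi \in \Psi\), these four functions are bounded by one and
\(1\)-Lipschitz. Its variance is
\begin{equation}
\label{eq:var}
\sigma^2(\psi) = \sum_g \int_0^1
\frac{A_g^2 \, a_g (1 - a_g) + 2 A_g B_g \, a_g (1 - p_g) + B_g^2 \, p_g (1 -
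p_g)}{q_g} \, dz.
\end{equation}
With \(t\) the common threshold, put
\[
s(\psi) = \sqrt{\sigma^2(\psi) + n^{-1/4}}, \qquad
N(\psi) = -\ip{\psi'}{(a_1 - t p_1) * p_0}.
\]

The test has three steps.
\begin{enumerate}
\item Use the first \(m = \lfloor n / \log n \rfloor\) observations as a pilot
sample. Estimate \(p_g\), \(a_g\), and \(q_g\) by step functions on \(\lceil
m^{1/3} \rceil\) equal bins. Let \(\tilde t\) be the mean outcome of the \(\lceil
\sqrt m \rceil\) lowest-scoring accepted individuals, or zero if there are fewer.
Substitute these estimates to obtain \(\tilde N\) and \(\tilde s\).
\item Let \(\hat\psi\) be the first element of a fixed countable \(C^1\)-dense
subset of \(\Psi\) that comes within \(1/n\) of maximizing \(\tilde N / \tilde s\).
\item From the other \(n' = n - m\) observations, estimate \(p_g\) and \(a_g\) on
\(K = \lceil n^{3/4} \rceil\) equal bins, and substitute to obtain \(\hat
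T_{\hat\psi}\). Reject if \(S_n = \sqrt{n'} \, \hat T_{\hat\psi} / \tilde
s(\hat\psi)\) exceeds \(z_\alpha\).
\end{enumerate}
If a group has an empty bin at either stage, the test does not reject.

\subsubsection*{Validity}

\begin{lem}
\label{lem:expansion}
Uniformly over \(\mathcal P_0\), the pilot estimates of \(p_g\) and \(a_g\) have
\(L^1\) error \(O_P(m^{-1/3})\), \(\sup_\Psi |\tilde s / s - 1| = o_P(1)\), and
\[
S_n = \frac{1}{\sqrt{n'}} \sum_{i > m} \zeta(O_i) + o_P(1),
\qquad \text{where } \zeta = \xi_{\hat\psi} / s(\hat\psi).
\]
\end{lem}

\begin{proof}
At both stages, the expected bin counts grow at least as a power of \(n\). By
Chernoff's inequality, all counts are \(1 + o_P(1)\) times their means, uniformly
over bins. Since \(q_g\) is positive and continuous, its pilot estimate has
uniformly vanishing relative error.

For the pilot curves, Eq.~\eqref{eq:bias} bounds the \(L^1\) bias by \(m^{-1/3}\),
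and each bin average has conditional standard deviation \(O_P(m^{-1/3})\),
uniformly over bins. This gives the first claim. The errors in \(A_g\) and
\(B_g\) are then \(O_P(m^{-1/3})\) uniformly in \(z\) and \(\psi\). So is the
\(L^1\) error in the non-negative numerator of Eq.~\eqref{eq:var}. Since
\(m^{-1/3} = o(n^{-1/4})\), the second claim follows.

Now condition on the pilot and on all groups and scores. For an observation \(i
> m\) in group \(g\) and bin \(k\), let \(\omega_i = 1/(K n_{g,k})\), and let
\(\chi_i\) be \(K\) times the indicator of the bin. Put \(e_i = D_i Y_i -
a_g(Z_i)\) and \(e_i' = D_i - p_g(Z_i)\). By Eq.~\eqref{eq:bias}, up to \(L^1\)
errors of at most \(1/K\), the estimates \(\hat a_g\) and \(\hat p_g\) equal
\[
a_g + \sum_{G_i = g} \omega_i e_i \chi_i \qquad \text{and} \qquad
p_g + \sum_{G_i = g} \omega_i e_i' \chi_i.
\]
Expand \(\hat T_{\hat\psi}\) using \(T_{\hat\psi} = 0\), the bound \(|\ip{\psi}{u *
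v}| \leq \|u\|_1 \|v\|_1\), and the Lipschitz property of \(A_g\) and \(B_g\). This
gives
\[
\hat T_{\hat\psi} = \sum_{i > m} \omega_i q_{G_i}(Z_i) \, \xi_{\hat\psi}(O_i)
+ \sum_{G_i = 1, \, G_j = 0} \omega_i \omega_j \ip{\hat\psi}{\chi_i * \chi_j}
(e_i e_j' - e_i' e_j) + O(1/K).
\]

Concentration of the counts gives \(\max_i |n' \omega_i q_{G_i}(Z_i) - 1| =
o_P(1)\). The terms of the double sum are centered and uncorrelated, so that sum
is \(O_P(1/n)\). Replacing \(\omega_i q_{G_i}(Z_i)\) by \(1/n'\) in the first sum
makes a centered error with conditional variance
\[
o_P(n^{-2}) \sum_{i > m} \E[\xi_{\hat\psi}(O_i)^2 \mid \hat\psi, G_i, Z_i]
= o_P(s(\hat\psi)^2 / n),
\]
by Markov's inequality. Finally, \(1/K\) and \(1/n\) are negligible relative to
\(s(\hat\psi)/\sqrt n \geq n^{-5/8}\). The normalized sum is \(O_P(1)\), so
replacing \(s\) by \(\tilde s\) costs a further \(o_P(1)\).
\end{proof}

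Given the pilot, the \(\zeta(O_i)\) are i.i.d.\ with mean zero, variance at most
one, and absolute value \(O(n^{1/8})\). Let \(\mathcal Z\) be standard normal. By
Lindeberg's replacement argument, a function with bounded third derivative has
the same mean at the normalized sum as at \(\|\zeta\| \mathcal Z\), up to
\(O(n^{-3/8})\). For \(x > 0\), we have \(\Pr(\|\zeta\| \mathcal Z > x) \leq 1 -
\Phi(x)\). Since \(z_\alpha > 0\), smoothing the indicator of the rejection region
proves part (1).

\subsubsection*{Completeness of mirror statistics}

Fix a regular \(P\). Put \(\lambda(v) = \Lambda(\tau_0 + v)\), so that \(t =
\lambda(0)\). Define \(Lu = tu + \lambda' * u\) and \(L^* u = tu + \lambda' \star
u\). By Eq.~\eqref{eq:curves},
\[
p_g = 1 * f_g, \qquad a_g = \lambda * f_g = L p_g.
\]

Given the group and score, an observation has three possible values. Their
probabilities \(a_g\), \(p_g - a_g\), and \(1 - p_g\) are within constant factors
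of \(p_g\), \(p_g\), and \(1\). This is because \(\lambda\) is bounded away from
zero and one on \([0,1]\), and \(f_g(1) > 0\) forces \(p_g(1) < 1\).

Let \(\mathcal H\) be the space of square-integrable functions of \(O\) with mean
zero given \((G, Z)\). Each has the form of Eq.~\eqref{eq:xi}. The numerator in
Eq.~\eqref{eq:var} equals
\[
a_g (p_g - a_g) A_g^2 + a_g (1 - p_g)(A_g + B_g)^2 + (p_g - a_g)(1 - p_g) B_g^2,
\]
and therefore
\begin{equation}
\label{eq:norm}
\|\xi\|^2 \asymp \sum_g \int_0^1 (A_g^2 + B_g^2) \, p_g \, dz.
\end{equation}

Consider a path of models along which \((a_g, p_g)\) changes by \(\epsilon (\dot
a_g, \dot p_g) + O(\epsilon^2 p_g)\), where \(\dot a_g\) and \(\dot p_g\) are
\(O(p_g)\). The likelihood ratio of one observation is then \(1 + \epsilon \ell +
O(\epsilon^2)\) uniformly, for a bounded \(\ell \in \mathcal H\) that we call the
\emph{tangent}. It satisfies
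\begin{equation}
\label{eq:pairing}
\E[\xi \ell] = \sum_g \big( \ip{A_g}{\dot a_g} + \ip{B_g}{\dot p_g} \big).
\end{equation}

We need two kinds of paths. The path \(P_\delta\) has \(\dot a_1 = \lambda' *
f_1\) and all other derivatives zero. Call its tangent \(\ell_1\). Next, take \(k,
k_0, k_1 \in C_c^\infty(0,1)\), and replace \(\lambda\) by \(\lambda + \epsilon
k\) and \(f_g\) by \(f_g + \epsilon k_g'\). For small \(\epsilon\), this path stays
in \(\mathcal P_0\). It has \(\dot p_g = k_g\) and \(\dot a_g = L k_g + k * f_g\).
The required bounds hold because the curves are unchanged near zero. The
tangents of these null paths form a linear space \(\mathcal N \subset \mathcal
H\).

\begin{lem}
\label{lem:dense}
The positive multiples of the \(\xi_\psi\), \(\psi \in \Psi\), form a dense subset
of the orthogonal complement \(\mathcal N^\perp\) of \(\mathcal N\) in \(\mathcal
H\).
\end{lem}

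\begin{proof}
By Eq.~\eqref{eq:pairing}, \(\xi \in \mathcal N^\perp\) if and only if, almost
everywhere,
\begin{equation}
\label{eq:orth}
B_0 = -L^* A_0, \qquad B_1 = -L^* A_1, \qquad
f_0 \star A_0 + f_1 \star A_1 = 0.
\end{equation}
These expressions are defined because \(A_g\) is square-integrable on \([x, 1]\)
for each \(x > 0\). Every \(\xi_\psi\) satisfies them, since \(a_g = L p_g\) and
\(f_1 * p_0 = f_0 * p_1\).

As \(p_g\) is non-decreasing, the shifts \(A \mapsto A(\cdot + x)\), \(x \geq 0\),
are contractions of \(L^2(p_g \, dz)\). Hence \(L^*\) is bounded on that space. By
Eqs.~\eqref{eq:norm} and~\eqref{eq:orth}, to approximate \(\xi \in \mathcal
N^\perp\) it is enough to approximate \(A_0\) and \(A_1\) in these weighted norms.

The shifts converge strongly to the identity as \(x \downarrow 0\), because they
do so on continuous functions with compact support. They preserve
Eq.~\eqref{eq:orth}, and for \(x > 0\) they map into unweighted \(L^2[0,1]\). So
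we may assume that \(A_0, A_1 \in L^2[0,1]\). Applying \(1 \star (\cdot)\) to the
last condition in Eq.~\eqref{eq:orth} gives
\begin{equation}
\label{eq:cross}
p_0 \star A_0 = -p_1 \star A_1.
\end{equation}

The convolution theorem of \citet{titchmarsh} states that if \(u, v \in
L^1[0,1]\) and \(u * v = 0\) a.e.\ on \([0,1]\), then \(u\) and \(v\) vanish a.e.\
on initial intervals whose lengths sum to at least one. It implies that \(\{p_0
* u : u \in L^1\}\) is dense in \(L^1[0,1]\). Indeed, a bounded function \(v\)
annihilating this subspace satisfies \(p_0 \star v = 0\), or equivalently \(p_0 *
v(1 - \cdot) = 0\). Since \(p_0 > 0\) on \((0,1]\), we get \(v = 0\).

Choose \(u_j \in L^1\) with \(\| p_0 * u_j - j \one_{[0, 1/j]} \|_1 \to 0\). Then
\((p_0 * u_j) \star A \to A\) in \(L^2\) for every \(A \in L^2\). Set \(\psi_j = u_j
\star A_1 \in L^2\). Using Eq.~\eqref{eq:cross},
\[
p_0 \star \psi_j = (p_0 * u_j) \star A_1 \to A_1, \qquad
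-p_1 \star \psi_j = (p_0 * u_j) \star A_0 \to A_0.
\]
Finally, approximate each \(\psi_j\) in \(L^2\) by an element of
\(C_c^\infty(0,1)\). Every such element is a positive multiple of a member of
\(\Psi\).
\end{proof}

\subsubsection*{Power}

Let \(\ell_*\) be the projection of \(\ell_1\) onto \(\mathcal N^\perp\), and set
\(I = \|\ell_*\|\). Since \((a_1 - t p_1) * p_0 = 1 * (\lambda' * f_1 * p_0)\) and
\(\psi(1) = 0\), integration by parts gives
\[
N(\psi) = \ip{\psi}{\lambda' * f_1 * p_0}
= \E[\xi_\psi \ell_1] = \E[\xi_\psi \ell_*].
\]
This is positive for \(\psi(x) = 1 - x\), so \(I > 0\). By the Cauchy--Schwarz
inequality, \(|N| \leq I \sigma\). By Lemma~\ref{lem:dense}, \(\sup_\Psi N/s \to
I\) as \(n \to \infty\).

We next show that the pilot nearly attains this supremum. The scores used in
\(\tilde t\) tend to zero in probability, because \(p_g > 0\) on \((0,1]\). Given
groups, scores, and decisions, the corresponding outcomes are independent with
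means in \([\lambda(0), \lambda(Z_i)]\). Hence \(\tilde t \to t\) in probability.

Replacing \(t\) by \(\tilde t\) changes \(N(\psi)\) by \((t - \tilde t)
\ip{A_1}{f_1}\). If \(f_1\) has Lipschitz constant \(c_1\), then integrating the
bound \(f_1(z - x) \geq (f_1(z) - c_1 x)_+\) over \(x \geq 0\) gives \(f_1^2 \leq 2
c_1 p_1\). By Eq.~\eqref{eq:norm}, \(\ip{A_1}{f_1} = O(\sigma(\psi))\). Together
with Lemma~\ref{lem:expansion}, this yields, uniformly in \(\psi\),
\[
\tilde N = N + o_P(1) \, \sigma + O_P(m^{-1/3}),
\qquad \text{and so} \qquad
\tilde N / \tilde s = N / s + o_P(1).
\]

It follows that \(N(\hat\psi)/s(\hat\psi) \to I\) in probability. Since
\(\|\zeta\| \leq 1\),
\[
\| \zeta - \ell_* / I \|^2 \leq 2 - \frac{2 N(\hat\psi)}{I \, s(\hat\psi)}
= o_P(1).
\]
Lemma~\ref{lem:expansion} and \(m/n \to 0\) now give, under \(P\),
\[
S_n = \frac{1}{I \sqrt n} \sum_{i=1}^n \ell_*(O_i) + o_P(1).
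\]

Along any of our paths, with tangent \(\ell\), the log-likelihood ratio of the
sample at \(\epsilon = h/\sqrt n\) is
\begin{equation}
\label{eq:lan}
\frac{h}{\sqrt n} \sum_{i=1}^n \ell(O_i) - \frac{h^2}{2} \|\ell\|^2 + o_P(1).
\end{equation}
Le Cam's third lemma \citep[Example~6.7]{vdv} says that, under such an
alternative, a statistic that is jointly asymptotically normal with the
log-likelihood ratio has its limiting mean shifted by their covariance. Thus,
under \(P_{h/\sqrt n}\), the statistic \(S_n\) is asymptotically normal with
variance one and mean \(h \E[\ell_* \ell_1]/I = hI\). This proves part (2).

For part (3), take \(\ell \in \mathcal N\), and let \(P_n' \in \mathcal P_0\) be the
model on its path at \(\epsilon = h/\sqrt n\). Put \(v = h \|\ell_1 - \ell\|\). By
Eq.~\eqref{eq:lan} and the third lemma, the log-likelihood ratio of \(P_{h/\sqrt
n}\) to \(P_n'\) is asymptotically normal with variance \(v^2\). Its limiting mean
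is \(-v^2/2\) under \(P_n'\) and \(v^2/2\) under \(P_{h/\sqrt n}\).

A test satisfying (1) has size at most \(\alpha + o(1)\) under \(P_n'\). By the
Neyman--Pearson lemma, its power is at most \(\Phi(v - z_\alpha) + o(1)\). The
infimum of \(\|\ell_1 - \ell\|\) over \(\ell \in \mathcal N\) is \(I\), which
completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:slow}}
\label{app:slow}

Let \(\epsilon = n^{-\gamma}\), and choose a positive integer \(j\) with \(\gamma(j
+ 2) > 1\). Take \(k \in C_c^\infty(-1, 1)\) with \(k(0) = 1\) and \(\int_0^1 u^i
k(u) \, du = 0\) for \(0 \leq i < j\). Such a function exists because these linear
functionals are linearly independent.

Keep \(\tau_0 = \tau_1\) and the distributions of \(W\) fixed, and replace
\(\lambda(v) = \Lambda(\tau_0 + v)\) by
\[
\lambda_n(v) = \lambda(v) + c \, \epsilon \, k(v/\epsilon),
\qquad \text{where } c \sup |k'| \leq \tfrac12 \min_{[-1,1]} \lambda'.
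\]
The slope of \(\lambda_n\) is within a factor of two of \(\lambda'\), and
\(\lambda_n = \lambda\) outside \([-\epsilon, \epsilon]\). So it defines a regular
model \(Q_n\), with common threshold \(t + c\epsilon\).

The curves \(p_g\) are unchanged. By Taylor's theorem and the vanishing moments
of \(k\), the change in \(a_g(z)\) is
\[
c \, \epsilon^2 \int_0^1 k(u) f_g(z - \epsilon u) \, du = O(\epsilon^{j+2}),
\]
uniformly on \([0,1]\). The total variation distance between the samples is
therefore \(O(n \epsilon^{j+2}) \to 0\). \qed

\medskip
Applying this perturbation to group 1 alone produces a threshold gap of \(c
n^{-\gamma}\) that cannot be distinguished from \(P\). So if the two groups may
have unrelated links, no test detects all gaps of any given polynomial order.

\end{document}
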